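\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}

\title{\bf Sharp worst-case prediction bounds for direct tree-guided feature aggregation}
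\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When predictors are the leaves of a known tree, a linear model can be simplified by giving one coefficient to a whole branch. \citet{fu2025} do this with a seminorm penalty, and bound the prediction error under sub-Gaussian noise and a spectral scaling condition on the design. In this work, we find the optimal form of their bound, for every forest and all positive weights. We prove an oracle inequality for their estimator that holds at every tuning parameter. For Gaussian noise and the worst design satisfying the scaling condition, we determine, up to universal constants, both the best-tuned risk of that estimator at each coefficient vector and the minimax risk over each ball of the penalty. With the default weights on any binary tree with $p$ leaves, at penalty value $R$ and fixed noise and scaling constants, the leading term improves from $pR/\sqrt n$ to $(\sqrt p\,R/n)^{2/3}$. On some trees of large degree, the original estimator misses the minimax rate by a factor of order at least $p^{1/4}$, however it is tuned. We show that a pre-aggregation step restores the minimax rate on every forest. It needs the noise level but not $R$, and requires at most $\min(n,p)$ convex fits.
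\end{abstract}

\section{Introduction}

A microbiome study typically measures many more taxa than subjects, and most taxa are seen in few samples. The taxa come with a taxonomy, so the analyst can pool them into genera, families or larger units before fitting a regression. In a linear model, pooling a group of predictors amounts to giving them a common coefficient. The appropriate resolution is unknown and may differ from one branch to another, so it has to be learned from the data.

Two convex approaches to this task are available. The first attaches a latent coefficient to each node of the tree and makes the latent vector sparse \citep{yan2021,li2023}. The second, due to \citet{fu2025} (henceforth, FMZ), uses a penalty $\Omega$ that adds up the weighted spread of the coefficients below each node. The main guarantee of FMZ, their Theorem 5.1, is condition-free, meaning that it bounds the scale of the design by a constant $C$ but needs no restricted eigenvalue. For a single tree with $p$ leaves and noise level $\sigma$, its leading term is of order at least
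\[
\sigma C\,p\,\Omega(\beta^*)/\sqrt n .
\]
It is natural to ask whether the factor $p$ and the exponent of $n$ are necessary, how the shape of the tree should enter, and whether another estimator can do better.

We answer these questions for every forest and all positive weights, under the noise and scaling assumptions of FMZ. The answers depend on one quantity, the cost of an aggregation, which we introduce in Section \ref{sec.cost}. There we show that these costs determine the dual norm of $\Omega$ within a factor of two. Section \ref{sec.method} describes a pre-aggregated version of the FMZ estimator and discusses related work, and Section \ref{sec.comp} explains how to compute it. Section \ref{sec.theory} contains the main results. Theorem \ref{thm.oracle} strengthens the FMZ bound and extends it to every tuning parameter, and Theorem \ref{thm.two} gives a converse at every coefficient vector. Theorem \ref{thm.minimax} gives the minimax rate over $\{\Omega(\beta^*)\le R\}$ and shows that the pre-aggregated estimator attains it without knowing $R$. Theorem \ref{thm.re} sharpens the FMZ bounds under a restricted eigenvalue condition. The lower bounds use Gaussian noise and a least favorable design, so a particular design may allow a smaller error. We consider squared error loss only. Proofs are in the Supplementary Material.

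\section{Cost of an aggregation}\label{sec.cost}

Let $\cT$ be a forest with leaves $1,\dots,p$, roots $\cN$ and a nonempty set $\cI$ of internal nodes. Node $\ell$ has leaf set $\cA_\ell$ of size $a_\ell$. Let $M_\ell$ be the orthogonal projector onto the vectors that are supported on $\cA_\ell$ and sum to zero. With $\|\cdot\|$ the Euclidean norm and weights $w_\ell>0$, the FMZ penalty is
\[
\Omega(\beta)=\sum_{\ell\in\cI}w_\ell\|M_\ell\beta\|.
\]
The \emph{default weights} are $w_\ell=a_\ell^{-1/2}$. Merging nodes with the same leaf set, and adding their weights, does not change $\Omega$. We therefore assume that each $\ell\in\cI$ has $d_\ell+1\ge2$ children. We write $m\succeq\ell$ if $m$ is $\ell$ or an ancestor of $\ell$.

\begin{definition}[\textbf{Split set and cost}]
A set $S\subseteq\cI$ is a \emph{split set} if it contains all ancestors of its members. It is \emph{connected} if it is nonempty and lies in one tree. Its \emph{aggregating set} $\cB_S$ consists of the nodes outside $S$ that are roots or have their parent in $S$. Let $V_S$ be the space of vectors that are constant on $\cA_\ell$ for each $\ell\in\cB_S$. The \emph{cost} of $S$ is
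\[
c(S)=\max\{\Omega(u):u\in V_S,\ \|u\|\le1\}.
\]
\end{definition}

Split sets correspond one-to-one to the partitions of the features into branches, and $V_\emptyset$ is the kernel of $\Omega$. The letters $S$ and $U$ always denote split sets. Let $P_\ell$ be $M_\ell$ minus the sum of $M_m$ over the children $m$ of $\ell$. The $P_\ell$, $\ell\in\cI$, are mutually orthogonal projectors of ranks $d_\ell$; they form the Haar decomposition of the forest \citep[cf.][]{donoho1997}. With $P_S=\sum_{\ell\in S}P_\ell$ and $d(S)=\sum_{\ell\in S}d_\ell$,
\begin{equation}\label{eq.haar}
M_\ell=\sum_{m\in\cI:\,m\preceq\ell}P_m,\qquad V_S=V_\emptyset\oplus\ran P_S,\qquad \dim V_S=|\cB_S|=|\cN|+d(S).
\end{equation}
Call positive numbers $(\alpha_\ell)_{\ell\in S}$ \emph{admissible} if $\sum_{m\succeq\ell}\alpha_m\le1$ for all $\ell\in S$. The first proposition evaluates the cost in one pass over the forest.

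\begin{prop}\label{prop.cost}
For $\ell\in S$, define recursively $c_\ell=w_\ell+(\sum_m c_m^2)^{1/2}$, where $m$ runs over the children of $\ell$ in $S$. Then
\begin{equation}\label{eq.cost}
c(S)^2=\sum_{\ell\in S\cap\cN}c_\ell^2=\min_{\alpha\text{ admissible}}\ \sum_{\ell\in S}\frac{w_\ell^2}{\alpha_\ell}.
\end{equation}
Moreover, $\sum_{\ell\in S}w_\ell\|M_\ell u\|\le c(S)\|u\|$ for all $u\in\mathbb R^p$, and $c(S\cup S')^2\le c(S)^2+c(S')^2$.
\end{prop}

The next proposition is the main tool of the paper. It accounts for all the overlap between the groups, at a price that does not depend on the depth, the degrees or the weights.

\begin{prop}\label{prop.dual}
For $z\perp V_\emptyset$, let $\Omega^*(z)=\sup\{z^\top u:\Omega(u)\le1\}$. Then
\[
\max_{S\text{ connected}}\frac{\|P_Sz\|}{c(S)}\ \le\ \Omega^*(z)\ \le\ 2\max_{S\text{ connected}}\frac{\|P_Sz\|}{c(S)}.
\]
No constant smaller than $2$ works for all trees and weights.
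\end{prop}

\section{Methodology}\label{sec.method}

\subsection{Tree-guided regularization after pre-aggregation}

Given $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$, the FMZ estimator is
\begin{equation}\label{eq.fmz}
\hat\beta_\lambda\in\argmin_{\beta\in\mathbb R^p}\Big\{\frac1{2n}\|y-X\beta\|^2+\lambda\Omega(\beta)\Big\}.
\end{equation}
A value of $\lambda$ large enough to suppress the noise in the lower branches can overshrink the contrasts near the root. We avoid this by aggregating the most heavily penalized branches in advance.

Let $r(S)=\min(|\cB_S|,n)$, and let $W_\ell=\sum_{m\succeq\ell}w_m$ be the total weight on the path from the root to $\ell$. For each integer $k$ with $r(\emptyset)\le k\le r(\cI)$, put
\begin{equation}\label{eq.tuning}
\gamma_k=\min\{c(S):r(S)>k\},\quad U_k=\{\ell\in\cI:W_\ell\le\gamma_k/2\},\quad \lambda_k=\frac{16\sigma C}{\gamma_k}\sqrt{\frac kn}.
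\end{equation}
Here $\sigma$ and $C$ are the noise and scaling constants of Section \ref{sec.prelim}. Each $\gamma_k$ is positive and each $U_k$ is a split set. For $k=r(\cI)=\min(p,n)$ we have $\gamma_k=\infty$, $U_k=\cI$ and $\lambda_k=0$. The \emph{pre-aggregated estimator} $\tilde\beta$ is defined by
\begin{equation}\label{eq.new}
(\tilde k,\tilde\beta)\in\argmin_{k,\ \beta\in V_{U_k}}\Big\{\frac1{2n}\|y-X\beta\|^2+\lambda_k\Omega(\beta)+\frac{16\sigma^2k}{n}\Big\}.
\end{equation}

\subsection{Connection to hierarchical sparsity}

By \eqref{eq.haar}, $\Omega$ is a tree-structured group lasso \citep{zhao2009,jenatton2011} in Haar coordinates. The maximum in Proposition \ref{prop.dual} is the dual norm of a latent group lasso \citep{obozinski2011} with one group of weight $c(S)$ for each connected $S$. \citet{yan2017} compare these two kinds of penalty and show that they can differ even on a hierarchy with two nodes. Proposition \ref{prop.dual} shows that, for the groups and weights just described, they agree within a factor of two. Its form, and its proof by level sets, are modeled on capacity conditions for Hardy inequalities on trees \citep{evans1995,arcozzi2023}. The minimum in \eqref{eq.cost} comes from the usual variational form of a sum of norms \citep{bach2012}.

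\subsection{Connection to existing error bounds}

The closest earlier result is Theorem 5.1 of FMZ, and we know of no later improvement of it. The bounds of \citet{yan2021} and \citet{li2023} concern penalties on latent coefficients. So do the recent bounds of \citet{corillon2026} and \citet{liwang2026}, which rely on compatibility conditions. \citet{wang2026} obtains a minimax formula valid on every tree for a different problem, the denoising of flows. For a complete binary tree and an orthogonal design, the exponent $2/3$ found below is the classical one for Besov balls of smoothness one \citep{donoho1998}.

Our proofs borrow several devices. Projecting the noise off a small model, so as to permit a small tuning parameter, is an idea of \citet{dalalyan2017}; here that model is chosen by the noise itself. The counting of models and the last term of \eqref{eq.new} follow \citet{birge2001}. We obtain leading constant one from the first-order condition as in \citet{koltchinskii2011}. Treating noise and shrinkage bias separately in a lower bound is in the spirit of \citet{bellec2018}.

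\section{Computation}\label{sec.comp}

There may be exponentially many split sets, but the numbers $\gamma_k$ can be found by dynamic programming. Let $G_\ell(j)$ be the least squared cost of dividing the subtree rooted at $\ell$ into exactly $j$ groups, with $\min\emptyset=\infty$. The recursion in Proposition \ref{prop.cost} is monotone. Hence $G_\ell(1)=0$ and, for $2\le j\le a_\ell$,
\[
G_\ell(j)=\Big[w_\ell+\Big\{\min\sum_{m}G_m(j_m)\Big\}^{1/2}\Big]^2 .
\]
Here $m$ runs over the children of $\ell$, and the minimum is over integers $1\le j_m\le a_m$ with sum $j$. The same minimum, taken over the roots, gives $\min\{c(S)^2:|\cB_S|=j\}$. Merging two tables of lengths $a$ and $a'$ takes $O(aa')$ operations, and each pair of leaves is counted in exactly one merge. All the $\gamma_k$ are thus obtained in $O(p^2)$ operations. The same table gives the functions $K$ and $\Psi$ defined below.

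It remains to solve at most $\min(n,p)$ convex programs. Projection onto $V_{U_k}$ does not increase $\Omega$. The proximal operator under the constraint $\beta\in V_{U_k}$ is therefore evaluated by averaging within the groups of $\cB_{U_k}$ and then applying the one-pass algorithm of FMZ.

\section{Statistical properties}\label{sec.theory}

\subsection{Preliminaries}\label{sec.prelim}

We consider the model $y=X\beta^*+\epsilon$ with a fixed design and arbitrary $\beta^*\in\mathbb R^p$, and write $\Err(\beta)=n^{-1}\|X(\beta-\beta^*)\|^2$. Fix $\sigma,C>0$.

\begin{assump}[Sub-Gaussian noise]\label{as.noise}
For all $v\in\mathbb R^n$, $\E\exp(v^\top\epsilon)\le\exp(\sigma^2\|v\|^2/2)$.
\end{assump}

\begin{assump}[Scaling]\label{as.scale}
For every $\ell\in\cI$, the spectral norm of $X_{\cdot\cA_\ell}$ is at most $C\sqrt n$. We denote the set of such designs by $\cX$.
\end{assump}

The first assumption follows from Assumption 5.1 of FMZ, and the second is their Assumption 5.3. Columns in different trees may be arbitrarily correlated. The forest and the weights enter our bounds through two functions.

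\begin{definition}[\textbf{Effective dimension and rate}]
For $\tau\ge0$ and $R\ge0$, let
\[
K(\tau)=\max_S\big\{r(S)-\tau^2c(S)^2\big\},\qquad
\Psi(R)=\max_S\,\min\Big\{\frac{\sigma^2r(S)}n,\ \frac{C^2R^2}{c(S)^2}\Big\},
\]
where $C^2R^2/c(\emptyset)^2$ is read as $\infty$.
\end{definition}

Both $K(\tau)$ and $n\Psi(R)/\sigma^2$ lie between $\min(|\cN|,n)$ and $\min(p,n)$.

\subsection{Condition-free prediction error at every tuning parameter}

We begin with the original estimator \eqref{eq.fmz}.

\begin{thm}\label{thm.oracle}
Let Assumptions \ref{as.noise} and \ref{as.scale} hold, and let $x\ge0$. With probability at least $1-e^{-x}$, simultaneously for all $\tau\ge0$ and $\lambda=8\sigma C\tau/\sqrt n$,
\[
\Err(\hat\beta_\lambda)\le\inf_{b\in\mathbb R^p}\big\{\Err(b)+4\lambda\Omega(b)\big\}+\frac{\sigma^2\{16K(\tau)+8x\}}n .
\]
\end{thm}

The next theorem shows that both terms are needed, whatever the value of $\beta^*$. Define
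\[
\|u\|_\cN=\sum_{\ell\in\cN}\|M_\ell u\|,\qquad F_\lambda=\min_b\big\{C^2\|\beta^*-b\|_\cN^2+\lambda\Omega(b)\big\}.
\]

\begin{thm}\label{thm.two}
Let $\epsilon\sim N(0,\sigma^2I_n)$. For every $\beta^*$, every $\tau>0$ and $\lambda=8\sigma C\tau/\sqrt n$,
\[
\frac14\Big\{F_\lambda+\frac{\sigma^2K(12\tau)}n\Big\}\ \le\ \sup_{X\in\cX}\E\Err(\hat\beta_\lambda)\ \le\ 4F_\lambda+\frac{24\sigma^2K(\tau)}n .
\]
\end{thm}

\begin{remark}
Since $F_{12\lambda}\le12F_\lambda$, the best-tuned risk $\inf_{\lambda>0}\sup_{X\in\cX}\E\Err(\hat\beta_\lambda)$ lies between $1/48$ and $24$ times $\inf_{\tau>0}\{F_{8\sigma C\tau/\sqrt n}+\sigma^2K(\tau)/n\}$.
\end{remark}

\subsection{Minimax prediction rate}

We now state the main result, which compares all estimators.

\begin{thm}\label{thm.minimax}
For every forest, all positive weights and every $n$, the following hold.

(i) Under Assumptions \ref{as.noise} and \ref{as.scale}, for every $\beta^*$ and $x\ge0$, the estimator \eqref{eq.new} satisfies
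\[
\Err(\tilde\beta)\le240\,\Psi\{\Omega(\beta^*)\}+\frac{48\sigma^2x}n
\]
with probability at least $1-e^{-x}$. Also, $\E\Err(\tilde\beta)\le288\,\Psi\{\Omega(\beta^*)\}$.

(ii) If $\epsilon\sim N(0,\sigma^2I_n)$, then for every $R\ge0$,
\[
\frac{\Psi(R)}7\ \le\ \sup_{X\in\cX}\ \inf_{\check\beta}\ \sup_{\Omega(\beta^*)\le R}\E\Err(\check\beta)\ \le\ 288\,\Psi(R),
\]
where the infimum is over all estimators.
\end{thm}

\begin{remark}
The set $\{\Omega\le R\}$ contains the Euclidean ball of radius $R/c(S)$ in $V_S$. The theorem says that, up to a constant, the whole problem is no harder than the hardest of these subproblems, in which the aggregation is known. In particular, the search over aggregations costs no logarithmic factor.
\end{remark}

\subsubsection{Direct comparison with the FMZ bound}

Two examples make the results explicit. Let $a_{\max}=\max_{\ell\in\cI}a_\ell$ and $d_{\max}=\max_{\ell\in\cI}d_\ell$, so that $d_{\max}<a_{\max}$, and $d_{\max}=1$ for a binary forest.

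\begin{example}[\textbf{Default weights}]
With the default weights and bounded degrees, the rate turns out not to depend on how deep or unbalanced the trees are.

\begin{corol}\label{cor.default}
Let $w_\ell=a_\ell^{-1/2}$, let Assumptions \ref{as.noise} and \ref{as.scale} hold, and let $R>0$ and $x\ge0$. Put $\eta_x=\sigma^2\{16\min(|\cN|,n)+8x\}/n$ and $\lambda=8\sigma C\tau/\sqrt n$.

(a) If $\tau\ge\sqrt{d_{\max}a_{\max}}$, then $\Err(\hat\beta_\lambda)\le4\lambda\Omega(\beta^*)+\eta_x$ with probability at least $1-e^{-x}$.

(b) If $\Omega(\beta^*)\le R$ and $\tau^3=\sigma d_{\max}^2p/(4CR\sqrt n)$, then with probability at least $1-e^{-x}$,
\[
\Err(\hat\beta_\lambda)\le31\Big(\frac{\sigma^2Cd_{\max}\sqrt p\,R}{n}\Big)^{2/3}+\eta_x .
\]

(c) The minimax rate satisfies
\[
\frac12\min\Big\{\Big(\frac{\sigma^2C\sqrt p\,R}n\Big)^{2/3},\frac{\sigma^2\min(p,n)}n\Big\}\le\Psi(R)\le\Big(\frac{\sigma^2Cd_{\max}\sqrt p\,R}n\Big)^{2/3}+\frac{\sigma^2|\cN|}n .
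\]
\end{corol}
\end{example}

FMZ take $\lambda=4\sqrt2\,\sigma C\,\Theta(\cT)\{\log(2p|\cI|)/n\}^{1/2}$, where $\Theta(\cT)\ge a_{\max}/\sqrt{\log|\cI|}$. They prove that, with probability at least $1-2/p$,
\[
\Err(\hat\beta_\lambda)\le6\lambda\Omega(\beta^*)+\frac{32\sigma^2\{\log(2p)+\min(|\cN|,n)\log5\}}n .
\]
Since $|\cI|<p$, their choice has $\tau\ge a_{\max}$. Part (a) with $x=\log(p/2)$ therefore implies their bound, with smaller constants. On a single binary tree, part (a) reduces the leading term by a factor of at least $\sqrt p$. Part (b) further improves the exponent of $n$ from $1/2$ to $2/3$. By part (c), this is the optimal order at bounded degree, until it reaches the least squares rate $\sigma^2\min(p,n)/n$.

\begin{example}[\textbf{Two-level tree}]
Let the root have $m$ children, each with $m^3$ leaves as its children. Take the default weights, $n=p=m^4$, $X=\sqrt n\,I_p$, $C=1$ and Gaussian noise. Here the original estimator is not minimax, even if $\lambda$ is chosen from the data.

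\begin{corol}\label{cor.gap}
In this setting there is a vector $\beta^*$, constant on each of the $m$ branches, such that with probability tending to one as $m\to\infty$,
\[
\inf_{\lambda\ge0}\Err(\hat\beta_\lambda)\ge\frac{p^{1/4}}{576}\,\Psi\{\Omega(\beta^*)\}.
\]
\end{corol}
\end{example}

\subsection{Error bounds under a restricted eigenvalue condition}

Let $S^*=\{\ell\in\cI:M_\ell\beta^*\ne0\}$, which is a split set. Put $\Omega_1(u)=\sum_{\ell\in S^*}w_\ell\|M_\ell u\|$ and $\Omega_0=\Omega-\Omega_1$. For the default weights, the next condition follows from Assumption 5.4 of FMZ.

\begin{assump}[Restricted eigenvalue]\label{as.re}
There is $\kappa>0$ such that $\|Xu\|^2\ge n\kappa\|u\|^2$ whenever $\Omega_0(u)\le3\Omega_1(u)$.
\end{assump}

\begin{thm}\label{thm.re}
Let Assumptions \ref{as.noise}--\ref{as.re} hold, and let $x\ge0$, $\tau>0$ and $\lambda=16\sigma C\tau/\sqrt n$. With probability at least $1-e^{-x}$,
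\[
\Err(\hat\beta_\lambda)^{1/2}\le\frac{24\sigma C\tau\,c(S^*)}{\sqrt{\kappa n}}+\sigma\sqrt{\frac{16K(\tau)+8x}n}.
\]
If, in addition, $w_\ell=a_\ell^{-1/2}$ and $\tau^2\ge a_{\max}(d_{\max}+x+\log|\cN|)$, then with probability at least $1-2e^{-x}$,
\[
\|\hat\beta_\lambda-\beta^*\|\le\frac{24\sigma C\tau\,c(S^*)}{\kappa\sqrt n}+\sigma\sqrt{\frac{8|\cN|+4x}{\kappa n}}.
\]
\end{thm}

In place of $\tau c(S^*)$, Theorem 5.2 of FMZ has a factor of order at least $a_{\max}\sum_{\ell\in S^*}w_\ell$, and $c(S^*)\le\sum_{\ell\in S^*}w_\ell$. For instance, take a complete binary tree with default weights, and let $S^*$ be its top $j\ge1$ levels, so that there are $k=2^j$ true groups. Then $c(S^*)=(k-1)/\sqrt p$. The choice $\tau^2=p/k$ gives $K(\tau)\le1+k/4$ by \eqref{eq.Kbound}, and hence $\Err(\hat\beta_\lambda)\lesssim\sigma^2\{(1+C^2/\kappa)k+x\}/n$. The FMZ bound on the same quantity is of order at least $\sigma^2C^2pk^3/(\kappa n)$.

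\appendix
\section*{Supplementary Material}

\section{Proofs for Section \ref{sec.cost}}

\begin{proof}[Proof of Proposition \ref{prop.cost}]
If $\alpha$ is admissible, then \eqref{eq.haar} gives
\[
\sum_{\ell\in S}\alpha_\ell\|M_\ell u\|^2=\sum_{m\in\cI}\|P_mu\|^2\sum_{\ell\in S:\,\ell\succeq m}\alpha_\ell\le\|u\|^2 .
\]
By the Cauchy--Schwarz inequality, for all $u\in\mathbb R^p$,
\begin{equation}\label{eq.cs}
\sum_{\ell\in S}w_\ell\|M_\ell u\|\le\Big(\sum_{\ell\in S}w_\ell^2/\alpha_\ell\Big)^{1/2}\|u\|.
\end{equation}
For $u\in V_S$ the left side is $\Omega(u)$.

We construct a case of equality from the bottom up. For each $\ell\in S$ we find a unit vector $u_\ell\in V_S\cap\ran M_\ell$ and admissible numbers on the part of $S$ at or below $\ell$, such that on this part $\sum w_m\|M_mu_\ell\|=c_\ell$ and $\sum w_m^2/\alpha_m=c_\ell^2$. If $\ell$ has no child in $S$, take any unit $u_\ell\in\ran P_\ell$ and $\alpha_\ell=1$. Otherwise, let $s=c_\ell-w_\ell$ and $u_\ell=\sum_m(c_m/s)u_m$, summed over the children in $S$. Set $\alpha_\ell=w_\ell/c_\ell$, and multiply the numbers already constructed below $\ell$ by $s/c_\ell$. They remain admissible, and the two sums become $w_\ell+s=c_\ell$ and $w_\ell c_\ell+sc_\ell=c_\ell^2$. Finally, combine the vectors of the roots into a unit vector, with coefficients proportional to $c_\ell$. Both sides of \eqref{eq.cs} then equal $(\sum_{\ell\in S\cap\cN}c_\ell^2)^{1/2}$. This proves \eqref{eq.cost} and the inequality that follows it.

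For the last claim, write $u\in V_{S\cup S'}$ as $u'+u''$, where $u'$ is its projection onto $V_S$. Then $u''=\sum_{\ell\in S'\setminus S}P_\ell u\in V_{S'}$, so
\[
\Omega(u)\le c(S)\|u'\|+c(S')\|u''\|\le\{c(S)^2+c(S')^2\}^{1/2}\|u\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.dual}]
Testing $z$ against $u=P_Sz$ gives the lower bound. Since $\Omega$ is a sum over the trees, $\Omega^*$ is a maximum over the trees, and it suffices to prove the upper bound for one tree. Suppose $\Lambda=\Omega^*(z)>0$. As $\Omega$ is a norm on $V_\emptyset^\perp$, there is $\theta\perp V_\emptyset$ with $\Omega(\theta)=1$ and $z^\top\theta=\Lambda$. Put
\[
\nu_\ell=\|M_\ell\theta\|,\qquad\mu_\ell=\|P_\ell\theta\|^2,\qquad S=\{\ell:\nu_\ell>0\}.
\]
Then $S$ is a nonempty split set and $\theta\in\ran P_S$. For $\ell\in S$, let $\rho_\ell=\sum_{m\succeq\ell}w_m/\nu_m$. Let $\rho'_\ell=\rho_\ell-w_\ell/\nu_\ell$, which is the value of $\rho$ at the parent, or zero at the root.

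On $\ran P_S$, the function $u\mapsto\Lambda\Omega(u)-z^\top u$ is nonnegative, vanishes at $\theta$ and is differentiable there. Its gradient is zero, which gives
\begin{equation}\label{eq.stat}
P_\ell z=\Lambda\rho_\ell P_\ell\theta\qquad(\ell\in S).
\end{equation}
For $t>0$, the level set $S_t=\{\ell\in S:\rho_\ell\le t\}$ is a split set, and $\alpha_\ell=(\sqrt{\rho_\ell}-\sqrt{\rho'_\ell})/\sqrt t$ is admissible on it. Using $w_\ell=\nu_\ell(\rho_\ell-\rho_\ell')$ and $(a+b)^2\le\frac43(a^2+ab+b^2)$, we find
\[
\frac{w_\ell^2}{\alpha_\ell}=\sqrt t\,\nu_\ell^2\big(\sqrt{\rho_\ell}-\sqrt{\rho'_\ell}\big)\big(\sqrt{\rho_\ell}+\sqrt{\rho'_\ell}\big)^2\le\frac43\sqrt t\,\nu_\ell^2\big\{\rho_\ell^{3/2}-(\rho'_\ell)^{3/2}\big\}.
\]
Sum over $\ell\in S_t$, substitute $\nu_\ell^2=\sum_{m\in S:\,m\preceq\ell}\mu_m$, and telescope along the path to each $m$. By \eqref{eq.cost},
\[
c(S_t)^2\le\frac43\sqrt t\sum_{m\in S}\mu_m\min(\rho_m,t)^{3/2}.
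\]
Let $\Gamma$ be the maximum in the proposition. By \eqref{eq.stat}, for every $t>0$,
\[
\Lambda^2\sum_{m\in S}\mu_m\rho_m^2\mathbf 1\{\rho_m\le t\}=\|P_{S_t}z\|^2\le\frac43\Gamma^2\sqrt t\sum_{m\in S}\mu_m\min(\rho_m,t)^{3/2}.
\]
Multiply by $t^{-2}$ and integrate over $(0,\infty)$. Because $\int_0^\infty t^{-3/2}\min(\rho,t)^{3/2}\,dt=3\rho$, we obtain $\Lambda^2\sum\mu_m\rho_m\le4\Gamma^2\sum\mu_m\rho_m$. The sum is positive, so $\Lambda\le2\Gamma$.

To see that $2$ is optimal, take a binary tree whose internal nodes form a path $1,\dots,q$ from the root, with unit weights. Then $c(\{1,\dots,j\})=j$. Choose $z$ with $\|P_jz\|^2=2j-1$, so that $\Gamma=1$. Let $P_ju$ be the positive multiple of $P_jz$ with squared norm $j^{-2}-(j+1)^{-2}$. As $q\to\infty$, we have $\Omega(u)\le\sum_{j\le q}1/j\sim\log q$, whereas $z^\top u=\sum_{j\le q}\sqrt{4j^2-1}/\{j(j+1)\}\sim2\log q$.
\end{proof}

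\section{Auxiliary lemmas}

Let $f=X\beta^*$, and let $Q_S$ be the orthogonal projector onto $XV_S+\mathbb Rf$.

\begin{lemma}\label{lem.xi}
Under Assumption \ref{as.noise}, there is a random variable $\xi\ge0$, with $\Pr(\xi>x)\le e^{-x}$ for $x\ge0$, such that $\|Q_S\epsilon\|^2\le\sigma^2\{8r(S)+4\xi\}$ for all $S$. In particular, $\E\xi\le1$.
\end{lemma}

\begin{proof}
Let $Q$ be an orthogonal projector of rank $j$, and let $g$ be a standard Gaussian vector independent of $\epsilon$. As in \citet{hsu2012},
\begin{equation}\label{eq.mgf}
\E\exp\Big(\frac{\|Q\epsilon\|^2}{4\sigma^2}\Big)=\E\exp\Big(\frac{g^\top Q\epsilon}{\sqrt2\,\sigma}\Big)\le\E\exp\Big(\frac{\|Qg\|^2}4\Big)=2^{j/2}.
\end{equation}
Next, grow a random split set from the roots, splitting each internal node reached with probability $1/2$. Since $|S|\le|\cB_S|-1$, the outcome $S$ has probability at least $2^{-|S|-|\cB_S|}\ge2\cdot4^{-|\cB_S|}$. Hence
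\begin{equation}\label{eq.kraft}
\sum_S4^{-|\cB_S|}\le\frac12 .
\end{equation}
Let $\xi$ be the largest of $0$, $\|\epsilon\|^2/(4\sigma^2)-2n$, and the numbers $\|Q_S\epsilon\|^2/(4\sigma^2)-2|\cB_S|$. The bound on $\|Q_S\epsilon\|^2$ follows, because $\|Q_S\epsilon\|\le\|\epsilon\|$. The rank of $Q_S$ is at most $|\cB_S|+1$, and $\sqrt2e^{-2}<1/5$. Markov's inequality and a union bound therefore give
\[
e^x\Pr(\xi>x)\le5^{-n}+\sqrt2\sum_S5^{-|\cB_S|}\le\frac15+\frac{2\sqrt2}5<1.\qedhere
\]
\end{proof}

For a split set $U$, let $K_U(\tau)=\max_{S\subseteq U}\{r(S)-\tau^2c(S)^2\}$, so that $K_\cI=K$.

\begin{lemma}\label{lem.noise}
Under Assumptions \ref{as.noise} and \ref{as.scale}, for all $U$, $\tau\ge0$, $u\in V_U$ and $t\in\mathbb R$,
\[
|\epsilon^\top(Xu-tf)|\le8\sigma C\sqrt n\,\tau\,\Omega(u)+Z\|Xu-tf\|,\qquad Z=\sigma\{16K_U(\tau)+8\xi\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $L=4\sigma\tau$, and let $\hat S$ maximize $\|Q_S\epsilon\|^2-L^2c(S)^2$ over $S\subseteq U$. The maximum is nonnegative, as $S=\emptyset$ shows. By Lemma \ref{lem.xi},
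\begin{equation}\label{eq.proj}
\|Q_{\hat S}\epsilon\|^2\le2\|Q_{\hat S}\epsilon\|^2-L^2c(\hat S)^2\le Z^2 .
\end{equation}
Let $e=\epsilon-Q_{\hat S}\epsilon$. For $S\subseteq U$, the choice of $\hat S$ and Proposition \ref{prop.cost} give
\[
\|Q_{S\cup\hat S}\,e\|^2=\|Q_{S\cup\hat S}\,\epsilon\|^2-\|Q_{\hat S}\epsilon\|^2\le L^2\{c(S\cup\hat S)^2-c(\hat S)^2\}\le L^2c(S)^2 .
\]
The range of $XP_S$ lies in that of $Q_{S\cup\hat S}$. If $S$ is connected, the spectral norm of $XP_S$ is at most $C\sqrt n$, and so $\|P_SX^\top e\|\le C\sqrt n\,Lc(S)$.

Now let $z=P_UX^\top e$. For any connected $S$, the last bound applied to $S\cap U$ gives $\|P_Sz\|\le C\sqrt n\,Lc(S)$. Thus $\Omega^*(z)\le2C\sqrt n\,L$ by Proposition \ref{prop.dual}. Since $e$ is orthogonal to $f$ and to $XV_\emptyset$, for $u\in V_U$ we have
\[
|e^\top(Xu-tf)|=|z^\top u|\le8\sigma C\sqrt n\,\tau\,\Omega(u).
\]
The contribution of $Q_{\hat S}\epsilon$ is bounded by \eqref{eq.proj} and the Cauchy--Schwarz inequality.
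\end{proof}

The last lemma gives the two effects of pre-aggregation: it limits the effective dimension, and it causes little bias.

\begin{lemma}\label{lem.pre}
For $k$ as in \eqref{eq.tuning}, let $\tau_k=2\sqrt k/\gamma_k$, and let $b_k$ be the projection of $\beta^*$ onto $V_{U_k}$. Then
\[
K_{U_k}(\tau_k)\le k,\qquad\Omega(b_k)\le\Omega(\beta^*),\qquad\|\beta^*-b_k\|_\cN\le2\Omega(\beta^*)/\gamma_k .
\]
\end{lemma}

\begin{proof}
All three claims are immediate for $k=\min(p,n)$. Suppose $k<\min(p,n)$, and put $h=\gamma_k/2$.

Fix a nonempty $S\subseteq U_k$, and let $\alpha$ attain the minimum in \eqref{eq.cost}. Since $W_\ell\le h$ on $S$, the numbers $(\alpha_\ell+w_\ell/h)/2$ are also admissible. With $v_\ell=w_\ell^2/(\alpha_\ell+w_\ell/h)$, it follows that
\[
\sum_{\ell\in S}v_\ell\le c(S)^2,\qquad\sum_{m\succeq\ell}v_m\le hW_\ell\le h^2,\qquad c(S')^2\le2\sum_{\ell\in S'}v_\ell\quad(S'\subseteq S).
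\]
List $S$ in depth-first preorder, so that each node and its descendants form an interval. Put a node in block $j$ if the running sum of $v$, up to and including that node, lies in $((j-1)h^2,jh^2]$. There are at most $1+c(S)^2/h^2$ nonempty blocks.

Enlarge each nonempty block by the ancestors of its first node, and call the result $S'$. An ancestor of a member of the block either lies in the block or precedes it. In the second case, the interval property makes it an ancestor of the first node. Hence $S'$ is a split set. The first node and its ancestors contribute at most $h^2$ to $\sum_{S'}v_\ell$, and the other nodes contribute less than $h^2$. Thus $c(S')<2h=\gamma_k$. This forces $r(S')\le k<n$, so $|\cB_{S'}|\le k$. The sets $S'$ cover $S$, and \eqref{eq.haar} gives
\[
r(S)\le|\cB_S|\le k\{1+c(S)^2/h^2\}=k+\tau_k^2c(S)^2 .
\]
As $r(\emptyset)\le k$, the first claim follows.

The second claim holds because $\|M_\ell b_k\|\le\|M_\ell\beta^*\|$ for every $\ell$. For the third, fix an internal root $o$. Summing over the internal nodes of its tree,
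\[
\sum_{\ell\preceq o}w_\ell\|M_\ell\beta^*\|\ge\Big\|\sum_{\ell\preceq o}w_\ell M_\ell\beta^*\Big\|=\Big\|\sum_{m\preceq o}W_mP_m\beta^*\Big\|\ge h\|M_o(\beta^*-b_k)\|,
\]
since $W_m>h$ outside $U_k$. Now sum over $o$.
\end{proof}

\section{Proofs for Section \ref{sec.theory}}

We use two elementary facts. By Assumption \ref{as.scale} and the triangle inequality,
\begin{equation}\label{eq.scale}
\|Xu\|\le C\sqrt n\,\|u\|_\cN\qquad(u\perp V_\emptyset).
\end{equation}
Also, $X^\top(y-X\hat\beta_\lambda)$ is a subgradient of $n\lambda\Omega$ at $\hat\beta_\lambda$. Hence, for all $b,u\in\mathbb R^p$,
\begin{align}
(X\hat\beta_\lambda-y)^\top X(\hat\beta_\lambda-b)&\le n\lambda\{\Omega(b)-\Omega(\hat\beta_\lambda)\},\label{eq.kkt1}\\
|(y-X\hat\beta_\lambda)^\top Xu|&\le n\lambda\Omega(u).\label{eq.kkt2}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm.oracle}]
Fix $b$ and let $\Delta=\hat\beta_\lambda-b$. Apply \eqref{eq.kkt1}, and then Lemma \ref{lem.noise} with $U=\cI$ and $t=0$. Since $\Omega(\Delta)\le\Omega(\hat\beta_\lambda)+\Omega(b)$,
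\begin{align*}
\|X\hat\beta_\lambda-f\|^2+\|X\Delta\|^2-\|Xb-f\|^2&=2(X\hat\beta_\lambda-f)^\top X\Delta\\
&\le2\epsilon^\top X\Delta+2n\lambda\{\Omega(b)-\Omega(\hat\beta_\lambda)\}\\
&\le4n\lambda\Omega(b)+2Z\|X\Delta\|.
\end{align*}
Using $2Z\|X\Delta\|\le Z^2+\|X\Delta\|^2$, we get
\begin{equation}\label{eq.path}
\Err(\hat\beta_\lambda)\le\Err(b)+4\lambda\Omega(b)+\sigma^2\{16K(\tau)+8\xi\}/n .
\end{equation}
The variable $\xi$ depends on neither $b$ nor $\tau$, so Lemma \ref{lem.xi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.two}]
\emph{Upper bound.} Adding an element of $V_\emptyset$ if necessary, we can choose $b$ attaining $F_\lambda$ with $\beta^*-b\perp V_\emptyset$. Take expectations in \eqref{eq.path}, and use \eqref{eq.scale} and $\E\xi\le1\le K(\tau)$.

\emph{Lower bound from the noise.} Fix $S$ and let $r=r(S)$. Let $J$ be an $r\times p$ matrix with orthonormal rows in $V_S$. Let $X_S$ consist of $C\sqrt n\,J$ followed by $n-r$ zero rows, so that $X_S\in\cX$. Applying \eqref{eq.kkt2} to $u=J^\top v$ for all unit $v$ shows that the first $r$ coordinates of $y-X_S\hat\beta_\lambda$ have norm at most $8\sigma\tau c(S)$. Therefore
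\[
\sum_{i\le r}\epsilon_i^2\le2n\Err(\hat\beta_\lambda)+128\sigma^2\tau^2c(S)^2 .
\]
Taking expectations and maximizing over $S$ gives $\sup_X\E\Err(\hat\beta_\lambda)\ge\sigma^2K(12\tau)/(2n)$.

\emph{Lower bound from the bias.} Suppose $F_\lambda>0$. Let $b$ minimize $\frac12C^2\|\beta^*-b\|_\cN^2+\lambda\Omega(b)$, and put $\delta=\|\beta^*-b\|_\cN$. By optimality, some vector $s$ is a subgradient both of $\lambda\Omega$ at $b$ and of $\frac12C^2\|\cdot\|_\cN^2$ at $\beta^*-b$. Thus, for all $u$,
\[
|s^\top u|\le\min\{\lambda\Omega(u),\,C^2\delta\|u\|_\cN\},\qquad H:=s^\top\beta^*=C^2\delta^2+\lambda\Omega(b)\ge F_\lambda .
\]
Let $X$ have first row $\sqrt{n/H}\,s^\top$ and all other rows zero. If $u$ is supported on one tree, then $\|u\|_\cN\le\|u\|$, so $\|Xu\|\le\sqrt{n/H}\,C^2\delta\|u\|\le C\sqrt n\|u\|$. Hence $X\in\cX$, and $f_1=\sqrt{nH}$.

Let $v=(X\hat\beta_\lambda)_1$, and note that $\lambda\Omega(\hat\beta_\lambda)\ge s^\top\hat\beta_\lambda=v\sqrt{H/n}$. Comparing the objective in \eqref{eq.fmz} with its value at zero gives
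\[
0\ge\frac{v^2-2vy_1}{2n}+v\sqrt{\frac Hn}=\frac{v^2-2v\epsilon_1}{2n}.
\]
If $\epsilon_1\le0$, this forces $v\le0$ and so $\Err(\hat\beta_\lambda)\ge H$. Thus $\E\Err(\hat\beta_\lambda)\ge F_\lambda/2$. Averaging the two lower bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.minimax}]
(i) Let $R=\Omega(\beta^*)$ and $Z_j=\sigma(16j+8\xi)^{1/2}$. Since $\lambda_j=8\sigma C\tau_j/\sqrt n$, Lemmas \ref{lem.noise} and \ref{lem.pre} give, for every index $j$ and every $u\in V_{U_j}$,
\begin{equation}\label{eq.all}
|\epsilon^\top(Xu-f)|\le n\lambda_j\Omega(u)+Z_j\|Xu-f\|.
\end{equation}
Fix $k$, and put $\tilde D=\|X\tilde\beta-f\|$ and $D=\|Xb_k-f\|$. Compare the objective in \eqref{eq.new} at $(\tilde k,\tilde\beta)$ and at $(k,b_k)$. Expanding the squares and applying \eqref{eq.all} on each side yields
\[
\tilde D^2-2Z_{\tilde k}\tilde D+32\sigma^2\tilde k\le D^2+2Z_kD+4n\lambda_kR+32\sigma^2k .
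\]
The left side is at least $\tilde D^2/2-2Z_{\tilde k}^2+32\sigma^2\tilde k=\tilde D^2/2-16\sigma^2\xi$. On the right side, $2Z_kD\le D^2+Z_k^2$. Hence
\[
\tilde D^2\le4D^2+8n\lambda_kR+96\sigma^2k+48\sigma^2\xi .
\]
By \eqref{eq.scale} and Lemma \ref{lem.pre}, $D\le2C\sqrt n\,R/\gamma_k$, so
\[
\Err(\tilde\beta)\le16\frac{C^2R^2}{\gamma_k^2}+128\frac{CR}{\gamma_k}\sqrt{\frac{\sigma^2k}n}+96\frac{\sigma^2k}n+\frac{48\sigma^2\xi}n .
\]
Choose $k=\lfloor n\Psi(R)/\sigma^2\rfloor$, which is in the permitted range. Then $\sigma^2k/n\le\Psi(R)$. If $r(S)>k$, then $\sigma^2r(S)/n>\Psi(R)$, and the definition of $\Psi$ forces $C^2R^2/c(S)^2\le\Psi(R)$. Thus $C^2R^2/\gamma_k^2\le\Psi(R)$, and
\[
\Err(\tilde\beta)\le240\Psi(R)+48\sigma^2\xi/n .
\]
Both claims follow from Lemma \ref{lem.xi} and $\sigma^2/n\le\Psi(R)$.

(ii) The upper bound follows from (i), as $\Psi$ is nondecreasing. For the lower bound we use the standard hypercube argument. Let $S$ attain $\Psi(R)$, and take $r$, $J$ and $X_S$ from the proof of Theorem \ref{thm.two}. Put $\delta=\{n\Psi(R)/r\}^{1/2}\le\sigma$. Draw $\zeta$ uniformly from $\{-1,1\}^r$, and set $\beta^*=\delta J^\top\zeta/(C\sqrt n)$. Then $\Omega(\beta^*)\le c(S)\sqrt{\Psi(R)}/C\le R$, and $y_i=\delta\zeta_i+\epsilon_i$ for $i\le r$.

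The best rule for guessing $\zeta_i$ is the sign of $y_i$. It errs with probability $\Phi(-\delta/\sigma)\ge\Phi(-1)>1/7$, where $\Phi$ is the standard normal distribution function. Whenever the sign of $(X_S\check\beta)_i$ errs, the squared error in coordinate $i$ is at least $\delta^2$. The Bayes risk of any $\check\beta$ is therefore at least $r\delta^2/(7n)=\Psi(R)/7$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.default}]
Let $p_S$ be the number of leaves in the trees that meet $S$. For admissible $\alpha$, summing over the paths to these leaves gives $\sum_{\ell\in S}\alpha_\ell a_\ell\le p_S$. By the Cauchy--Schwarz inequality, $|S|^2\le p_S\sum_{\ell\in S}(a_\ell\alpha_\ell)^{-1}$. Minimizing over $\alpha$,
\begin{equation}\label{eq.iso}
|S|\le\sqrt{p_S}\,c(S).
\end{equation}

(a) For connected $S$, \eqref{eq.iso} gives $d(S)\le d_{\max}|S|^2\le d_{\max}a_{\max}c(S)^2$. Both $d(S)$ and $c(S)^2$ add over trees, so $d(S)\le\tau^2c(S)^2$ for all $S$. Since $r(S)\le r(\emptyset)+d(S)$, we get $K(\tau)=\min(|\cN|,n)$. Apply Theorem \ref{thm.oracle} with $b=\beta^*$.

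(b) By \eqref{eq.iso}, $r(S)\le r(\emptyset)+d_{\max}\sqrt p\,c(S)$ for all $S$. Maximizing a quadratic in $c(S)$ gives, for all $\tau>0$,
\begin{equation}\label{eq.Kbound}
K(\tau)\le\min(|\cN|,n)+d_{\max}^2p/(4\tau^2).
\end{equation}
Theorem \ref{thm.oracle} then bounds the error by $32\sigma CR\tau/\sqrt n+4\sigma^2d_{\max}^2p/(n\tau^2)+\eta_x$. The stated $\tau$ gives the claim with the constant $3\cdot1024^{1/3}<31$.

(c) The upper bound follows from the bound on $r(S)$ in (b), together with $\min(Ac,B/c^2)\le(A^2B)^{1/3}$ for positive $A,B,c$. For the lower bound, let $0<t\le1$ and
\[
S=\Big\{\ell\in\cI:\sum_{m\succeq\ell}a_m^{-1}\le t\Big\}.
\]
The cardinality of any set of nodes equals the sum, over the leaves $j$, of $\sum a_\ell^{-1}$ taken over its members with $j\in\cA_\ell$. For the set $S$ each inner sum is at most $t$, so $|S|\le tp$. The admissible choice $\alpha_\ell=1/(ta_\ell)$ then gives $c(S)^2\le t|S|\le t^2p$. For the set $S\cup\cB_S$ each inner sum is at least $t$, because the node of $\cB_S$ containing $j$ is either a leaf or an internal node outside $S$. Hence $2|\cB_S|\ge|S|+|\cB_S|\ge tp$.

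Take $tp=q:=\min\{n,p,(nC^2R^2p/\sigma^2)^{1/3}\}$. Then $r(S)\ge q/2$ and $C^2R^2/c(S)^2\ge C^2R^2p/q^2\ge\sigma^2q/n$. Thus $\Psi(R)\ge\sigma^2q/(2n)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.gap}]
By rescaling, assume $\sigma^2=n$. Then $\hat\beta_\lambda$ minimizes $\frac12\|z-\beta\|^2+\lambda\Omega(\beta)$, where $z=\beta^*+g$ and $g\sim N(0,I_p)$, and $\Err(\beta)=\|\beta-\beta^*\|^2$. Let $o$ be the root, and choose $\beta^*\in\ran P_o$ with $\|\beta^*\|=m$. Then $\Omega(\beta^*)=1/m$. If $S\subseteq\{o\}$, then $r(S)\le m$, and otherwise $c(S)\ge m^{-3/2}$. Hence $\Psi(1/m)\le m$.

With probability tending to one, $\|g\|\ge3m^2/4$ and $\|P_og\|\le m/24$. It suffices to show that on this event $\|\hat\beta_\lambda-\beta^*\|\ge m/24$ for all $\lambda$. We have $c(\cI)=m^{-2}+m^{-1}\le2/m$. If $\lambda\le m^3/4$, then \eqref{eq.kkt2} gives $\|z-\hat\beta_\lambda\|\le\lambda c(\cI)\le m^2/2$, and so $\|\hat\beta_\lambda-\beta^*\|\ge m^2/4$.

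Now let $\lambda>m^3/4$, and suppose that $\|\hat\beta_\lambda-\beta^*\|<m/24$. Then $\|P_o\hat\beta_\lambda\|/\|M_o\hat\beta_\lambda\|\ge23/25$. Only the root term of $\Omega$ varies along $\ran P_o$, so stationarity gives
\[
P_o(z-\hat\beta_\lambda)=\lambda m^{-2}P_o\hat\beta_\lambda/\|M_o\hat\beta_\lambda\| .
\]
The right side has norm greater than $m/5$, while the left side has norm less than $m/12$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.re}]
Let $\Delta=\hat\beta_\lambda-\beta^*$. By the definition of $S^*$, $\Omega(\beta^*)-\Omega(\hat\beta_\lambda)\le\Omega_1(\Delta)-\Omega_0(\Delta)$. Hence \eqref{eq.kkt1} and Lemma \ref{lem.noise} give
\begin{equation}\label{eq.cone}
\|X\Delta\|^2\le Z\|X\Delta\|+\frac{n\lambda}2\{3\Omega_1(\Delta)-\Omega_0(\Delta)\}.
\end{equation}
If the term in braces is negative, then $\|X\Delta\|\le Z$. Otherwise, Proposition \ref{prop.cost} and Assumption \ref{as.re} give $\Omega_1(\Delta)\le c(S^*)\|X\Delta\|/\sqrt{n\kappa}$. In both cases $\|X\Delta\|\le Z+\frac32\lambda c(S^*)\sqrt{n/\kappa}$, which is the first claim on the event $\xi\le x$.

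For the second claim, let $\Pi$ be the orthogonal projector onto $XV_\emptyset$. Write $\Pi\epsilon=Xv$ with $v\in V_\emptyset$, and put $e=(I-\Pi)\epsilon$, so that $X^\top e\perp V_\emptyset$. For connected $S$, the matrix $(I-\Pi)XP_S$ has rank at most $d(S)$ and spectral norm at most $C\sqrt n$. Applying \eqref{eq.kraft} to each tree and removing the empty set gives $\sum_{S\text{ connected}}4^{-d(S)}\le|\cN|$. By \eqref{eq.mgf} and a union bound, with probability at least $1-e^{-x}$, all connected $S$ satisfy
\[
\|P_SX^\top e\|^2\le C^2n\sigma^2\{8d(S)+4x+4\log|\cN|\}\le16C^2n\sigma^2\tau^2c(S)^2 ,
\]
where the last step uses \eqref{eq.iso} and the condition on $\tau$. Proposition \ref{prop.dual} then gives $\Omega^*(X^\top e)\le n\lambda/2$.

Now $y=X(\beta^*+v)+e$, and adding $v$ does not change any term of the penalty. The derivation of \eqref{eq.cone} therefore applies to $\Delta'=\hat\beta_\lambda-\beta^*-v$ with $Z=0$. It follows that $\Omega_0(\Delta')\le3\Omega_1(\Delta')$, and then that $\|\Delta'\|\le3\lambda c(S^*)/(2\kappa)$. Finally, $\Omega(v)=0$, so Assumption \ref{as.re} and Lemma \ref{lem.xi} give
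\[
n\kappa\|v\|^2\le\|\Pi\epsilon\|^2\le\|Q_\emptyset\epsilon\|^2\le\sigma^2(8|\cN|+4\xi).
\]
On the event $\xi\le x$, the triangle inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arcozzi et al.(2023)]{arcozzi2023}
N. Arcozzi, N. Chalmoukis, M. Levi, and P. Mozolyako. Two-weight dyadic Hardy inequalities. \emph{Rendiconti Lincei Matematica e Applicazioni}, 34:657--714, 2023.

\bibitem[Bach et al.(2012)]{bach2012}
F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Optimization with sparsity-inducing penalties. \emph{Foundations and Trends in Machine Learning}, 4:1--106, 2012.

\bibitem[Bellec(2018)]{bellec2018}
P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

\bibitem[Birg\'e and Massart(2001)]{birge2001}
L. Birg\'e and P. Massart. Gaussian model selection. \emph{Journal of the European Mathematical Society}, 3:203--268, 2001.

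\bibitem[Corillon et al.(2026)]{corillon2026}
M. Corillon, S. Smeekes, and I. Wilms. Sparse tree-based aggregation for time series regressions. arXiv:2606.03665, 2026.

\bibitem[Dalalyan et al.(2017)]{dalalyan2017}
A. S. Dalalyan, M. Hebiri, and J. Lederer. On the prediction performance of the Lasso. \emph{Bernoulli}, 23:552--581, 2017.

\bibitem[Donoho(1997)]{donoho1997}
D. L. Donoho. CART and best-ortho-basis: a connection. \emph{Annals of Statistics}, 25:1870--1911, 1997.

\bibitem[Donoho and Johnstone(1998)]{donoho1998}
D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. \emph{Annals of Statistics}, 26:879--921, 1998.

\bibitem[Evans et al.(1995)]{evans1995}
W. D. Evans, D. J. Harris, and L. Pick. Weighted Hardy and Poincar\'e inequalities on trees. \emph{Journal of the London Mathematical Society}, 52:121--136, 1995.

\bibitem[Fu et al.(2025)]{fu2025}
J. Fu, A. J. Molstad, and H. Zou. A direct approach to tree-guided feature aggregation for high-dimensional regression. arXiv:2507.19650, 2025.

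\bibitem[Hsu et al.(2012)]{hsu2012}
D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17(52):1--6, 2012.

\bibitem[Jenatton et al.(2011)]{jenatton2011}
R. Jenatton, J. Mairal, G. Obozinski, and F. Bach. Proximal methods for hierarchical sparse coding. \emph{Journal of Machine Learning Research}, 12:2297--2334, 2011.

\bibitem[Koltchinskii et al.(2011)]{koltchinskii2011}
V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Annals of Statistics}, 39:2302--2329, 2011.

\bibitem[Li et al.(2023)]{li2023}
G. Li, Y. Li, and K. Chen. It's all relative: regression analysis with compositional predictors. \emph{Biometrics}, 79:1318--1329, 2023.

\bibitem[Li and Wang(2026)]{liwang2026}
Z. Li and T. Wang. Tree-aggregated compositional regression under measurement error. arXiv:2605.15469, 2026.

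\bibitem[Obozinski et al.(2011)]{obozinski2011}
G. Obozinski, L. Jacob, and J.-P. Vert. Group Lasso with overlaps: the latent group Lasso approach. arXiv:1110.0413, 2011.

\bibitem[Wang(2026)]{wang2026}
S. Wang. The minimax rate of denoising flows on trees. arXiv:2609.14091, 2026.

\bibitem[Yan and Bien(2017)]{yan2017}
X. Yan and J. Bien. Hierarchical sparse modeling: a choice of two group lasso formulations. \emph{Statistical Science}, 32:531--560, 2017.

\bibitem[Yan and Bien(2021)]{yan2021}
X. Yan and J. Bien. Rare feature selection in high dimensions. \emph{Journal of the American Statistical Association}, 116:887--900, 2021.

\bibitem[Zhao et al.(2009)]{zhao2009}
P. Zhao, G. Rocha, and B. Yu. The composite absolute penalties family for grouped and hierarchical variable selection. \emph{Annals of Statistics}, 37:3468--3497, 2009.

\end{thebibliography}

\end{document}
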